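# A Short Proof of Global Convergence for Federated Learning with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the global convergence theorem for FedBack, the event-triggered federated ADMM of Cummins, Er and Muehlebach, and give a short, self-contained proof of its four conclusions. We regard each client's message as the center of a paraboloid lying above its loss. A client update shrinks the gap between the two, and the server minimizes the sum of the paraboloids. This yields descent under every participation schedule. The feedback controller reduces to a single bounded integrator, which limits how long a client can stay idle. We read the theorem with the conventions of the FedADMM result from which it was taken: the penalty is at least three times the smoothness constant of each summand, and the local errors are square summable. Counterexamples show that the literal wording is false on both points.

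**Keywords:** Federated Learning, ADMM, Event-Triggered Communication, Feedback Control, Majorization-Minimization

## 1. Introduction

In federated learning, a server and many clients train a common model while the data stay with the clients (McMahan et al., 2017). Since communication is costly, only some clients take part in each round. FedBack (Cummins et al., 2025) selects them deterministically within the Alternating Direction Method of Multipliers (ADMM). A client is called when its last message is far from the server parameters, and an integral controller tunes the threshold to meet a target participation rate. The main theorem on FedBack asserts that, for smooth nonconvex losses, the iterates are bounded, the objective values converge, the gradient vanishes, and all accumulation points are stationary.

The usual route to such results is descent of the augmented Lagrangian. Hong et al. (2016) bound the dual increments by the primal increments, estimate the change of the Lagrangian in each block, and separately bound it from below. Zhou and Li (2023) treat inexact local solves in FedADMM by adding an error term to the Lagrangian, and Li et al. (2026) study an inertial variant. For randomly sampled clients, Tran-Dinh et al. (2021) analyze Douglas–Rachford splitting and Dai et al. (2026) analyze a relative-error method.

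The only earlier argument for FedBack known to us is that of Cummins et al. (2025). They bound the thresholds by a four-case analysis, deduce that each client participates infinitely often, and invoke Zhou and Li (2023). Beyond the work contained in that citation, three steps remain. The threshold bound assumes bounded gradients, which the convergence theorem does not. The cited result requires uniformly bounded idle times. It also concerns a different iteration, in which a client updates its multiplier after the local solve rather than before it.

Our proof needs no estimate of dual increments or of the descent of the Lagrangian. It follows the incremental majorization-minimization principle of Mairal (2015). The Lyapunov function is the difference-of-convex envelope of Themelis et al. (2020), a reparametrization of the forward-backward envelope that Latafat et al. (2022) use for incremental gradient methods. What we add is the observation that a FedBack update halves one residual, up to the local error, and that this forces the envelope to decrease. For the controller, we combine the telescoping identity of Cummins et al. (2025) with the bounded-integrator argument of online conformal prediction (Gibbs and Candès, 2021; Angelopoulos et al., 2023).

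This note makes three contributions:

i) We prove global stability of the controller, including a bound on idle times, from one scalar recursion.

ii) We prove global convergence from one descent lemma. The only outside fact used is the quadratic Taylor bound for a function with Lipschitz gradient.

iii) We show by examples that each of our corrections to the printed statement is needed.

Secs. 2 and 3 recall the problem and the algorithm. Sec. 4 contains the entire convergence proof, Sec. 5 gives the examples, and Sec. 6 concludes.

## 2. Problem Statement

The goal is to minimize $f(\omega):=\sum_{i=1}^N f_i(\omega)$ over $\mathbb R^d$, where $\nabla f_i$ is $r_i$-Lipschitz in the Euclidean norm $|\cdot|$. No convexity is assumed. ADMM is applied to the consensus form

$$
\min_{\Theta,\omega}\; F(\Theta):=\sum_{i=1}^N f_i(\theta_i)\quad\text{s.t.}\quad \theta_i=\omega,\quad i=1,\dots,N,
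$$

with local parameters $\Theta=(\theta_1,\dots,\theta_N)$, scaled multipliers $\Lambda=(\lambda_1,\dots,\lambda_N)$ and penalty $\rho>0$.

## 3. Federated Optimization with Feedback

FedBack starts from $\theta_i^0=z^0$ and $\lambda_i^0=0$. At round $k$, the server holds

$$
z_i^k:=\theta_i^k+\lambda_i^k,\qquad \omega^k:=\frac1N\sum_{i=1}^N z_i^k. \tag{3.1}
$$

It selects the clients in $I^k:=\{i:|\omega^k-z_i^k|\ge\delta_i^k\}$. We write $S_i^k=1$ if $i\in I^k$ and $S_i^k=0$ otherwise. The thresholds evolve as

$$
\delta_i^{k+1}=\delta_i^k+K(L_i^k-\bar L_i),\qquad L_i^{k+1}=(1-\alpha)L_i^k+\alpha S_i^k, \tag{3.2}
$$

with gain $K>0$, filter constant $\alpha\in(0,1)$ and target rate $\bar L_i\in[0,1]$. We allow any $\delta_i^0\in\mathbb R$ and $L_i^0\in[0,1]$, so that $L_i^k\in[0,1]$ for all $k$.

Idle clients keep their variables. A client $i\in I^k$ sets $\lambda_i^{k+1}=\lambda_i^k+\theta_i^k-\omega^k$ and then finds any $\theta_i^{k+1}$ with

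$$
|\nabla f_i(\theta_i^{k+1})+\rho(\theta_i^{k+1}-\omega^k+\lambda_i^{k+1})|\le\varepsilon_k. \tag{3.3}
$$

Put $g_i:=f_i/\rho$ and $\eta_k:=\varepsilon_k/\rho$. Since $\lambda_i^{k+1}=z_i^k-\omega^k$, we can eliminate the multiplier. For $i\in I^k$,

$$
z_i^{k+1}-z_i^k=\theta_i^{k+1}-\omega^k,\qquad |\nabla g_i(\theta_i^{k+1})+z_i^{k+1}-\omega^k|\le\eta_k. \tag{3.4}
$$

## 4. Theoretical Analysis

We first study the controller when the distances $|\omega^k-z_i^k|$ are bounded. We then show that the optimization dynamics keep them bounded, whichever clients are selected.

### 4.1 Global Stability of the Participation Dynamics

The two controller states combine into one, $u_i^k:=\delta_i^k/K+L_i^k/\alpha$. By (3.2),

$$
u_i^{k+1}=u_i^k+S_i^k-\bar L_i. \tag{4.1}
$$

**Lemma 1 (Bounded Integrator).** *Suppose $|\omega^k-z_i^k|\le D$ for all $k$, and put $b:=D/K+1/\alpha$. Then, for all $k$,*

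$$
\min\{u_i^0,-1\}\le u_i^k\le\max\{u_i^0,b+1\}.
$$

**Proof.** If $u_i^k>b$, then $\delta_i^k>D$, so $S_i^k=0$ and $u_i^{k+1}\le u_i^k$. If $u_i^k\le0$, then $\delta_i^k\le0$, so $S_i^k=1$ and $u_i^{k+1}\ge u_i^k$. Every step has length at most one, so the bounds follow by induction. ∎

**Theorem 2 (Global Stability).** *Under the hypothesis of Lemma 1, there is a constant $C_i$ such that*

$$
\Big|\frac1T\sum_{k=s}^{s+T-1}S_i^k-\bar L_i\Big|\le\frac{C_i}{T}\qquad\text{for all } s\ge0,\ T\ge1.
$$

*In particular, if $\bar L_i>0$, client $i$ participates in every window of more than $C_i/\bar L_i$ consecutive rounds.*

**Proof.** By (4.1), the left side equals $|u_i^{s+T}-u_i^s|/T$. Take $C_i$ to be the length of the interval in Lemma 1. For a window without participation, the inequality reads $T\bar L_i\le C_i$. ∎

**Remark 3.** The stability theorem of Cummins et al. (2025) is the case $s=0$, with bounded gradients as the hypothesis. Appendix A shows that their hypothesis implies ours. The convergence proof does not use the appendix.

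### 4.2 Global Convergence

In the scaled multipliers, the augmented Lagrangian is

$$
\mathcal L(\omega,\Theta,\Lambda):=F(\Theta)+\rho\sum_{i=1}^N\Big(\lambda_i^\top(\theta_i-\omega)+\tfrac12|\theta_i-\omega|^2\Big). \tag{4.2}
$$

Its stationary points are the solutions of

$$
\theta_i=\omega,\qquad \nabla f_i(\theta_i)+\rho\lambda_i=0\quad(i=1,\dots,N),\qquad \sum_{i=1}^N\lambda_i=0. \tag{4.3}
$$

**Assumption 1.** The function $f$ is coercive. This holds whenever $F$ is coercive.

**Assumption 2.** The penalty satisfies $\rho\ge3r_i$ for every $i$.

**Assumption 3.** The accuracies satisfy $\sum_k\varepsilon_k^2<\infty$.

Assumptions 2 and 3 differ from the wording of Cummins et al. (2025), who ask for $\rho\ge 3n_ir_i/n$ and $\varepsilon_k\to0$, where $n_i/n$ is client $i$'s share of the data. Their penalty condition comes from Zhou and Li (2023), whose summands are weighted losses and whose $r_i$ refers to the unweighted loss. Once the weight $n_i/n$ is included in $f_i$, that condition is exactly Assumption 2. Zhou and Li also require geometrically decreasing errors, which is stronger than Assumption 3. Sec. 5 shows that the theorem is false if either condition is taken as printed.

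For a message $z$, consider the lowest paraboloid $c+\frac12|\cdot-z|^2$ that lies above $g_i$. We define its height $c_i$, its gap $G_i$ above $g_i$ at $\omega$, and a residual $p_i$:

$$
\begin{aligned}
c_i(z)&:=\sup_x\big\{g_i(x)-\tfrac12|x-z|^2\big\},\\
G_i(\omega,z)&:=c_i(z)+\tfrac12|\omega-z|^2-g_i(\omega),\\
p_i(\omega,z)&:=\nabla g_i(\omega)+z-\omega.
\end{aligned}
$$

We abbreviate $p_i^k:=p_i(\omega^k,z_i^k)$. The next lemma says that the squared residual determines the gap within a factor of two, while an exact update divides the squared residual by at least four.

**Lemma 4 (Client Descent).** *Under Assumption 2, for all $\omega$ and $z$,*

$$
\tfrac38|p_i(\omega,z)|^2\le G_i(\omega,z)\le\tfrac34|p_i(\omega,z)|^2. \tag{4.4}
$$

*Moreover, for $i\in I^k$,*

$$
|p_i(\omega^k,z_i^{k+1})|\le\tfrac12\big(|p_i^k|+3\eta_k\big), \tag{4.5}
$$

$$
G_i(\omega^k,z_i^{k+1})\le G_i(\omega^k,z_i^k)-\tfrac18|p_i^k|^2+7\eta_k^2. \tag{4.6}
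$$

**Proof.** Since $\nabla g_i$ is $\frac13$-Lipschitz, the remainder $R(h):=g_i(\omega+h)-g_i(\omega)-\nabla g_i(\omega)^\top h$ satisfies $|R(h)|\le\frac16|h|^2$. Substituting $x=\omega+h$ gives

$$
G_i(\omega,z)=\sup_h\big\{p_i(\omega,z)^\top h-\tfrac12|h|^2+R(h)\big\}.
$$

Now (4.4) follows from $\sup_h\{p^\top h-a|h|^2\}=|p|^2/(4a)$ with $a=\frac23$ and $a=\frac13$.

Write $p:=p_i^k$ and $p^+:=p_i(\omega^k,z_i^{k+1})$. By (3.4), $p^+-p=\theta_i^{k+1}-\omega^k$ and

$$
|p^+|\le|\nabla g_i(\omega^k)-\nabla g_i(\theta_i^{k+1})|+\eta_k\le\tfrac13\big(|p^+|+|p|\big)+\eta_k,
$$

which is (4.5). Finally, (4.4), (4.5) and the inequality $(x+y)^2\le\frac43x^2+4y^2$ give

$$
G_i(\omega^k,z_i^{k+1})\le\tfrac3{16}\big(|p|+3\eta_k\big)^2\le\tfrac14|p|^2+7\eta_k^2.
$$

Since $G_i(\omega^k,z_i^k)\ge\frac38|p|^2$, this proves (4.6). ∎

**Theorem 5 (Global Convergence).** *Under Assumptions 1–3, for any $K>0$ and any target rates $\bar L_i\in(0,1]$:*

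1. *The iterates $(\omega^k,\Theta^k,\Lambda^k)$ are bounded.*
2. *The values $\mathcal L(\omega^k,\Theta^k,\Lambda^k)$, $F(\Theta^k)$ and $f(\omega^k)$ have a common finite limit.*
3. *Both $\sum_i\nabla f_i(\theta_i^k)$ and $\sum_i\nabla f_i(\omega^k)$ tend to zero.*
4. *Every accumulation point of the iterates is a stationary point of $\mathcal L$.*

**Proof.** *Descent.* Evaluate the sum of the paraboloids at the server parameters:

$$
V^k:=\sum_i\Big(c_i(z_i^k)+\tfrac12|\omega^k-z_i^k|^2\Big)=\frac{f(\omega^k)}{\rho}+\sum_iG_i(\omega^k,z_i^k). \tag{4.7}
$$

The mean $\omega^{k+1}$ minimizes $\sum_i|\cdot-z_i^{k+1}|^2$. Replacing it by $\omega^k$ and applying (4.6), we obtain

$$
V^{k+1}\le\frac{f(\omega^k)}{\rho}+\sum_iG_i(\omega^k,z_i^{k+1})\le V^k-\frac18\sum_{i\in I^k}|p_i^k|^2+7N\eta_k^2.
$$

Thus $V^k+7N\sum_{j\ge k}\eta_j^2$ is nonincreasing, and it is bounded below by $\min f/\rho$. Hence $V^k$ converges and

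$$
\sum_{i\in I^k}|p_i^k|^2\to0. \tag{4.8}
$$

By (4.4) and (4.7), $V^k\ge f(\omega^k)/\rho+\frac38\sum_i|p_i^k|^2$. Since $f$ is coercive, $\omega^k$ and all $p_i^k$ are bounded. So is $z_i^k=p_i^k+\omega^k-\nabla g_i(\omega^k)$.

*Idle clients catch up.* Theorem 2 now applies, so there is an $M$ such that every client participates in any $M$ consecutive rounds. The increment $z_i^{k+1}-z_i^k$ equals $p_i(\omega^k,z_i^{k+1})-p_i^k$ for $i\in I^k$, and zero otherwise. It tends to zero by (4.5) and (4.8), and therefore $\omega^{k+1}-\omega^k\to0$.

Fix $i$. For $k\ge M$, let $s=s(k)$ be the last round before $k$ with $i\in I^s$. Then $k-M\le s<k$, so $\omega^k-\omega^s\to0$. Also, $\theta_i^k=\theta_i^{s+1}$ and $z_i^k=z_i^{s+1}$. Using (3.4), (4.5), (4.8) and the fact that $p_i(\cdot,z)$ is $\frac43$-Lipschitz, we get

$$
\begin{aligned}
|\theta_i^k-\omega^k|&\le|z_i^{s+1}-z_i^s|+|\omega^k-\omega^s|\to0,\\
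|p_i^k|&\le|p_i(\omega^s,z_i^{s+1})|+\tfrac43|\omega^k-\omega^s|\to0.
\end{aligned}\tag{4.9}
$$

*The four statements.*

1. We know that $\omega^k$ and $z_i^k$ are bounded. By (4.9), so are $\theta_i^k$ and $\lambda_i^k=z_i^k-\theta_i^k$.
2. The gaps vanish by (4.4) and (4.9), so (4.7) gives $f(\omega^k)\to\rho\lim_k V^k$. Since the iterates are bounded and $\theta_i^k-\omega^k\to0$, both $F(\Theta^k)-f(\omega^k)$ and $\mathcal L(\omega^k,\Theta^k,\Lambda^k)-F(\Theta^k)$ tend to zero.
3. By (3.1), $\sum_i\nabla f_i(\omega^k)=\rho\sum_ip_i^k\to0$. Moreover, $|\nabla f_i(\theta_i^k)-\nabla f_i(\omega^k)|\le r_i|\theta_i^k-\omega^k|\to0$.
4. At an accumulation point, (4.9) gives $\theta_i=\omega$ and $\nabla g_i(\omega)+\lambda_i=0$. Then (3.1) gives $\sum_i\lambda_i=0$. These are the conditions (4.3). ∎

## 5. Evaluation of the Assumptions

We now justify each departure from the printed statement. All examples use $d=1$, $z^0=0$, $\delta_i^0=0$ and $\bar L_i=1$. The thresholds then stay nonpositive, so every client participates in every round.

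**Accuracy.** Let $\varepsilon_k\to0$ be any positive sequence with $\sum_k\varepsilon_k^2=\infty$. Set $x_0=0$ and $x_{k+1}=x_k+\varepsilon_k/3$, so that $x_k\to\infty$. Take $N=1$, $\rho=3$ and

$$
f(x)=\int_0^{|x|}\operatorname{dist}\big(t,\{x_0,x_1,\dots\}\big)\,dt.
$$

Then $f'$ is 1-Lipschitz, $f'(x_k)=0$, and $f(x_k)=\sum_{j<k}\varepsilon_j^2/36\to\infty$. As $f$ is nondecreasing in $|x|$, it is coercive. The iterates $\omega^k=\theta^k=x_k$, $\lambda^k=0$ satisfy (3.3) with equality and violate statements 1 and 2. Among vanishing accuracy sequences, square summability is therefore exactly the right condition.

**Penalty.** Take $N=2$, $n_1=n_2$, $\rho=2$, exact local solves, and

$$
f_1(x)=-\tfrac12x^2-x+\max\{|x|-1,0\}^2,\qquad f_2(x)=f_1(-x).
$$

Here $F$ is coercive, $r_1=r_2=1$, and $\rho\ge3n_ir_i/n=3/2$. The local problems are strongly convex, so symmetry gives $\omega^k=0$ and $\theta_2^k=-\theta_1^k$. For $z_1^k\in\{0,1\}$, the update is $\theta_1^{k+1}=1-2z_1^k$ and $z_1^{k+1}=1-z_1^k$. Thus $F(\Theta^k)$ alternates between $-3$ and $1$ for $k\ge1$. The factor $n_i/n$ cannot be kept when $r_i$ refers to the summand $f_i$ itself.

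**Notation.** Cummins et al. (2025) write $\nabla F(\Theta^k)$ for the first sum in statement 3. They also write the Lagrangian with $\lambda_i$ in place of $\rho\lambda_i$. For that Lagrangian, statement 2 holds by the same proof, and the stationary point in statement 4 is $(\omega,\Theta,\rho\Lambda)$.

Both readings are forced. For $f_1=\frac12(x-1)^2$, $f_2=\frac12(x+1)^2$ and $\rho=3$, Theorem 5 shows that the iterates converge to $\omega=\theta_i=0$, $\Lambda=(\frac13,-\frac13)$. At this point the stacked gradient of $F$ is $(-1,1)$. Without rescaling $\Lambda$, the derivative of their Lagrangian in $\theta_1$ is $-\frac23$.

## 6. Conclusion

Global convergence of FedBack follows from two elementary facts. Up to summable errors, every update lowers a sum of paraboloids lying above the losses, which keeps the messages bounded under any schedule. Bounded messages in turn confine the controller's integrator to an interval, which bounds the idle times. The proof uses nothing else about the controller, so Theorem 5 holds for every selection rule with bounded idle times.

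## Appendix A. Supporting Lemma

The following lemma justifies Remark 3. It needs none of Assumptions 1–3.

**Lemma 6 (Bounded Disagreement).** *Suppose $|\nabla g_i(\theta_i^{k+1})|+\eta_k\le B$ whenever $i\in I^k$. Then, under any schedule, $|\omega^k-z_i^k|\le2N(N+1)B$ for all $i$ and $k$.*

**Proof.** By (3.4), every new message is within $B$ of the current mean. After projecting onto an arbitrary unit vector, we may assume that the messages are scalars. It suffices to bound the spread $W^k:=\max_iz_i^k-\min_iz_i^k$, where $W^0=0$.

Divide time into consecutive epochs. An epoch starting at round $s$ ends at the first round $t\ge s$ by which every client has participated in it, with $t=\infty$ if there is no such round. Some client $j$ has $z_j^k=z_j^s$ for all $s\le k\le t$. Translate so that this value is zero, and put

$$
a:=\min_iz_i^s-NB\le-NB,\qquad b:=\max_iz_i^s+NB\ge NB,\qquad q:=1-1/N.
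$$

If all messages lie in $[a,b]$ at some round of the epoch, their mean lies in $[qa,qb]$, because one of them is zero. The new messages then lie in $[qa-B,qb+B]\subseteq[a,b]$. By induction, $W^k\le b-a=W^s+2NB$ throughout the epoch.

If $t<\infty$, every message has been replaced by the end of round $t$, so

$$
W^{t+1}\le q(b-a)+2B=qW^s+2NB.
$$

Hence $W^s\le2N^2B$ at the start of every epoch, and $W^k\le2N(N+1)B$ for all $k$. ∎
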